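\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Sparse Federated Optimization:\\ A Square-Root Barrier on Communication Rounds, Even on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to lower order factors, how many communication rounds federated convex optimization needs when the data are sparse. Consider $K$ nodes, $d$ features and condition number $\kappa$. For every fixed $\alpha>0$ we prove a lower bound of $\Omega(\min\{\sqrt\kappa,K^{1/2-\alpha},d^{1/2-\alpha}\})$ rounds. It holds when each node uses only polylogarithmically many features, each feature occurs on at most two nodes, and the nodes that share features form a tree. It applies to all randomized protocols with unlimited computation and polynomially long messages. A matching protocol shows that the exponent $1/2$ is correct in all three parameters. Sparse least squares can be solved in one round, but the barrier in $K$ and $d$ already holds for sparse logistic regression. There, polynomially many rounds are needed even with a constant number of features per node.
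\end{abstract}

\section{Introduction}

In this paper we study the problem
\begin{equation}
\label{eq:problem}
\min_{w\in\R^d}\Big\{P(w)\eqdef\sum_{k=1}^K F_k(w)+\frac\lambda2\|w\|^2\Big\},
\end{equation}
where the convex loss $F_k$ is known only to node $k$ and depends only on a small set $S_k$ of features. The nodes talk to a server in rounds. Computation is free, and the goal is to use as few rounds as possible.

\subsection{Motivation}

This is the setting of \emph{federated optimization}, as laid out in Kone\v{c}n\'y's thesis \cite[Chapter 6]{thesis}. The nodes are numerous, their data are unrelated, and each uploads one vector of $\R^d$ per round. In place of statistical similarity, the thesis proposes to exploit \emph{sparsity}. It asks that a method finish in $O(1)$ rounds when no feature is shared \cite[Section 6.3.1]{thesis}. It then designs an aggregation rule that moves gradually away from this case as the number $\omega_j$ of nodes holding feature $j$ grows. On a sparse logistic regression problem with $10{,}000$ nodes, the resulting method needs about $30$ iterations. The closing chapter observes that existing methods either scale poorly with the number of nodes or rely on distributional assumptions.

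Can sparsity alone guarantee few rounds? There are reasons to hope so. Let $s=\max_k|S_k|$. For least squares, each node can upload its $O(s^2)$ coefficients, so one round is enough. For separable problems \cite{hochbaum} and sums of small submodular functions \cite{axiotis}, a short sequence of local approximations suffices. One might therefore expect a bound polynomial in $s$ and logarithmic in everything else, at least when the overlap is small and tree-like. We show that no such bound exists, and we find the correct one.

\subsection{Brief literature review}

Arjevani and Shamir \cite{arjevani} proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary for algorithms whose iterates obey a span condition. Their instance is quadratic. If it is split among sparse nodes, an unrestricted protocol solves it in one round. Lower bounds for parallel oracle algorithms \cite{nemirovski,diakonikolas,bubeck} reach depth $\tilde\Omega(\sqrt d)$ by hiding random directions in one function of all $d$ variables. A sparse node has no room for such directions. Assadi, Karpov and Zhang \cite{assadi} proved round lower bounds for low-dimensional linear programs, which concern at most logarithmically many rounds. Total bit complexity is studied in \cite{vempala,ghadiri}.

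On the algorithmic side, rare features improve the constants in first-order methods; see for example \cite{rare}. The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}, who minimize sums of functions with small supports using $\tilde O(\sum_k|S_k|)$ sequential subgradient queries. They also note that an interior-point method with universal barriers \cite{nn} takes $\tilde O((\sum_k|S_k|)^{1/2})$ iterations. For linear programs, Lee and Sidford \cite{leesidford} reduce the iteration count to $\tilde O(\sqrt d)$; the case of general convex blocks is discussed in \cite{liu}. We know of no published lower bound that excludes polylogarithmically many rounds for \eqref{eq:problem} when $s$ is polylogarithmic.

\subsection{Contributions}

\paragraph{\it A lower bound for all protocols.} Our main result, Theorem~\ref{thm:lower}, simulates $T$ steps of pointer chasing on a tree of about $T^2$ sparse nodes, with condition number $O(T^2)$. The new ingredient is a recursive routing scheme that prevents the errors allowed by convexity from compounding.

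\paragraph{\it Tightness.} Accelerated gradient descent and interior-point methods match the bound in $\kappa$ and in $K$. To cover $K\gg d$ with messages of finite length, we also analyze a path-following protocol (Theorem~\ref{thm:upper}).

\paragraph{\it Logistic regression.} The barrier applies to the loss used in the federated experiments of \cite[Chapter 6]{thesis}, and it remains polynomial for constant $s$ (Theorem~\ref{thm:logistic}). Table~\ref{tbl} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Losses & Features per node & Rounds & Source\\
\midrule
least squares & $s$ & $1$ & folklore\\
smooth convex & $s$ & $\tilde O(\min\{\sqrt\kappa,\sqrt{Ks}\})$ & \cite{schmidt,nn,dong}\\
smooth convex & $s$ & $\tilde O(s^{3/2}\sqrt d)$ & Theorem~\ref{thm:upper}\\
smooth convex & polylog$(N)$ & $\Omega(\min\{\sqrt\kappa,N^{1/2-\alpha}\})$ & Theorem~\ref{thm:lower}\\
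logistic & polylog$(N)$ & $\Omega(N^{1/2-\alpha})$ & Theorem~\ref{thm:logistic}(a)\\
logistic & $O(1)$ & $N^{\Omega(1)}$ & Theorem~\ref{thm:logistic}(b)\\
\bottomrule
\end{tabular}
\caption{Rounds for problem \eqref{eq:problem}. Here $N=\min\{K,d\}$ and $\alpha>0$ is any constant.}
\label{tbl}
\end{table}

\subsection{Outline}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:instance} describes the hard instance and Section~\ref{sec:algorithm} the matching algorithm. We conclude in Section~\ref{sec:conclusion}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Problem Formulation}
\label{sec:model}

We absorb the weights of the nodes into the losses and use the following normalization.

\begin{assumption}
\label{ass}
Each $F_k$ is convex and nonnegative, and depends only on the features in $S_k$, where $|S_k|\le s$. The sum $F=\sum_kF_k$ has a $1$-Lipschitz gradient, and $F(0)\le1$. Finally, $\lambda=1/\kappa$ with $\kappa\ge1$.
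\end{assumption}

The condition number of $P$ is then at most $\kappa+1$. We write $\omega_j=|\{k:j\in S_k\}|$ and $N=\min\{K,d\}$. The minimizer of $P$ is $w^*$, and $w$ is an \emph{$\epsilon$-solution} if $P(w)\le P(w^*)+\epsilon$. The \emph{sharing graph} joins two nodes if they have a feature in common.

\begin{definition}[Protocol]
The parameters, the sets $S_k$ and a random string are public. In each round, the server sends a message to every node, and then every node replies with $B$ bits. A reply may be any function of the node's loss, the random string and the messages received so far. After the last round the server outputs a point of $\R^d$.
\end{definition}

Our lower bounds put no limit on the server's messages. In particular, every node may see all earlier replies.

\section{Main Results}
\label{sec:results}

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $\alpha\in(0,\frac12)$ and an integer $A\ge1$. Let $N=\min\{K,d\}$ be sufficiently large, and let $\kappa\ge10^4$. There is a distribution over instances satisfying Assumption~\ref{ass}, with fixed sets $S_k$, such that
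\begin{itemize}
\item $s\le(\log N)^{12/\alpha}$ and $\omega_j\le2$ for all $j$;
\item the sharing graph is a tree of depth $O(\log N)$ together with isolated nodes.
\end{itemize}
On this distribution, every protocol with $B\le N^A$ that outputs a $(1/\kappa)$-solution with probability at least $1/2$ uses at least
\[
\tfrac1{200}\min\big\{\sqrt\kappa,\;N^{1/2-\alpha}\big\}
\]
rounds.
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,\frac12)$. Let $D=|\{j:\omega_j\ge2\}|$, so that $D\le\min\{d,Ks/2\}$, and let $\sigma=4s+4\ln(4\kappa K)$. A deterministic protocol finds an $\epsilon$-solution in
\[
1+O\Big(\min\big\{\sqrt\kappa,\;\sigma^{3/2}\sqrt D\big\}\log\frac{Kd\kappa}\epsilon\Big)
\]
rounds. In each round, every node sends and receives $O(s^2\log(Kd\kappa/\epsilon))$ bits.
\end{theorem}

Since $\alpha$ is arbitrary, the two theorems combine as follows.

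\begin{corollary}
\label{cor}
Let $K,d,\kappa\to\infty$ be polynomially related, and let $\epsilon=1/\kappa$. Suppose that $s=N^{o(1)}$ grows faster than every power of $\log N$, and that $s^3\le B\le N^{O(1)}$. Then the optimal worst-case number of rounds under Assumption~\ref{ass} is
\[
\min\{\kappa,K,d\}^{1/2\pm o(1)}.
\]
The answer is the same if we require that $\omega_j\le2$ for all $j$ and that the sharing graph has no cycles.
\end{corollary}

In $L2$-regularized logistic regression with $n$ examples, $F_k(w)=\frac1n\sum_i\log(1+e^{\ip{x_i}w})$. The sum runs over the examples of node $k$, the labels are absorbed into the vectors $x_i$, and $\|x_i\|\le1$. Assumption~\ref{ass} holds whenever $0<\lambda\le1$.

\begin{theorem}[Logistic regression]
\label{thm:logistic}
Fix $\alpha$ and $A$ as above and let $N$ be sufficiently large. There are distributions over logistic regression instances, with $\lambda=n^{-O(1)}$, on which finding a $0.1$-solution with probability at least $1/2$ and $B\le N^A$ takes at least
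\begin{enumerate}
\item[(a)] $\frac12N^{1/2-\alpha}$ rounds, with the sparsity pattern of Theorem~\ref{thm:lower} and $\log n=(\log N)^{O(1/\alpha)}$;
\item[(b)] $\frac12N^{1/(8A+28)}$ rounds, with $s=O(A^2)$ and $n=N^{O(A)}$.
\end{enumerate}
\end{theorem}

We now comment on these results.
\begin{enumerate}
\item \textbf{Overlap.} If $\max_j\omega_j=1$, one round suffices. By Corollary~\ref{cor}, the case $\max_j\omega_j=2$ is already as hard as unrestricted overlap. So, for a given condition number, the ideal case does not degrade gradually with the maximum or the average of the $\omega_j$.
\item \textbf{Message length.} The range of $B$ includes one vector of $\R^d$ at finite precision, as in \cite{thesis}. It also includes a full $d\times d$ matrix.
\item \textbf{Optimal methods.} On sparse trees with $\kappa\le N^{1-2\alpha}$, accelerated gradient descent is optimal up to a logarithm. For larger $\kappa$, the exponent in the interior-point bound $\sqrt{Ks}$ cannot be improved, even if all linear algebra is free.
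\end{enumerate}

\section{The Hard Instance}
\label{sec:instance}

\subsection{Pointer chasing}

Let $U$ be a finite set of \emph{pointers}, and let $\pi_1,\dots,\pi_T:U\to U$ be independent uniformly random tables. Fix $u_0^*\in U$ and set $u_t^*=\pi_t(u_{t-1}^*)$. The next lemma is a version of the classical round lower bound for pointer chasing \cite{nw,yehudayoff}. We include a proof for completeness.

\begin{lemma}
\label{lem:pointer}
Suppose that player $t$ knows $\pi_t$. The players write simultaneously on a public board for at most $T-1$ rounds, using at most $\Lambda\ge1$ bits in total. If $|U|\ge100T^2\Lambda$, then any guess of $u_T^*$ made from the board is correct with probability less than $1/8$.
\end{lemma}

The obvious convex encoding is a path whose $t$-th node enforces $u\mapsto\pi_t(u)$. The difficulty is that a convex constraint must accept mixtures of pointers, and a node with few features cannot tell mixtures apart exactly. A small mass on wrong inputs then conceals a further transfer of mass from the right output to wrong ones. The error grows geometrically along the path.

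Our remedy is to make many copies of each step and to choose the copy according to the pointers, so that wrong mass rarely meets right mass. A node responsible for a time interval cuts it into $b$ parts. It passes each part to children whose addresses form an error-correcting code of its input pointer. One level of this recursion multiplies the number of steps by $b$ and the number of nodes by about $b^2$.

\subsection{Parameters and packets}

Let $T_0=\min\{\sqrt\kappa/100,N^{1/2-\alpha}\}\ge1$ and set
\[
c=\lceil\log_2(100N^{A+3})\rceil,\qquad U=\{0,1\}^c,\qquad M=8c,\qquad b=\lceil(2M^2)^{1/\alpha}\rceil .
\]
Choose $\ell\ge1$ with $b^{\ell-1}\le T_0<b^\ell$. Put $b_0=\lfloor T_0/b^{\ell-1}\rfloor$ and $T=b_0b^{\ell-1}$, so that $T_0/2\le T\le T_0$. Choose primes $q\in[bM,2bM]$ and $p\in[16cb\ell,32cb\ell]$, and let
\[
\eta=\frac1{8b\ell},\qquad \gamma=\frac{1+1/\ell}{\sqrt M}.
\]

We read a bit string as the list of coefficients of a polynomial, and use the standard polynomial codes \cite{kautz,devore} twice.
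\begin{itemize}
\item \emph{Addresses.} For $\tau\in[b]$ and $i\in[M]$, let $\ad_{\tau i}(u)\in\F_q$ be the value of $u$ at the point $(\tau-1)M+i$. Two distinct pointers have the same address for at most $c$ pairs $(\tau,i)$.
\item \emph{Embeddings.} For a string $u$ of length at most $2c$, let $e(u)\in\R^{\F_p\times\F_p}$ be the indicator of its graph over $\F_p$, divided by $\sqrt p$. Then $\|e(u)\|=1$. For distinct strings of equal length, $0\le\ip{e(u)}{e(\tilde u)}\le2c/p\le\eta$.
\end{itemize}
Write $uu'$ for concatenation. The \emph{packet} with input $u$ and output $u'$ is
\[
\Phi(u,u')\eqdef\big(1,\;e(u),\;e(uu')\big)\in\R^{1+2p^2}.
\]
We test a vector $z=(m,x,y)$ of this space with the linear functional
\[
\varphi_{u,u'}(z)\eqdef(1+3\eta)\ip{e(u)}x-\ip{e(uu')}y-3\eta m .
\]
We have $\|\Phi(u,u')\|^2=3$. Since $\eta\le1/16$, we also have $\|\varphi_{u,u'}\|^2\le3$ and
\begin{equation}
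\label{eq:cases}
\varphi_{u,u'}\big(\Phi(\tilde u,\tilde u')\big)\in
\begin{cases}
\{0\} & \text{if }\tilde u=u,\ \tilde u'=u',\\
[1-\eta,\,1] & \text{if }\tilde u=u,\ \tilde u'\ne u',\\
[-4\eta,\,-\eta] & \text{if }\tilde u\ne u.
\end{cases}
\end{equation}

\subsection{The tree and its losses}

We build a rooted tree of depth $\ell$, and write $|v|$ for the depth of a node $v$. Let $b_v=b_0$ at the root, $b_v=b$ at the other internal nodes, and $b_v=1$ at the leaves. An internal node $v$ has the children
\[
(v,\tau,i,a),\qquad \tau\in[b_v],\quad i\in[M],\quad a\in\F_q .
\]
The root is assigned the time interval $(0,T]$. The child $(v,\tau,i,a)$ is assigned the $\tau$-th of the $b_v$ equal parts of the interval of $v$. So each leaf has an interval $(t-1,t]$.

Every tree node $v$ has a block of features $z_v\in\R^{1+2p^2}$. The set $S_v$ consists of this block and the blocks of the children of $v$. One extra node, the \emph{source}, uses only the block of the root. Thus every block belongs to exactly two nodes.

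At an internal node, call every tuple $u=(u_0,\dots,u_{b_v})$ of pointers \emph{admissible}. At a leaf with interval $(t-1,t]$, the admissible tuples are the pairs $(u_0,\pi_t(u_0))$. An admissible tuple defines a \emph{generator} in $\R^{S_v}$ by
\[
z_v=\Phi(u_0,u_{b_v}),\qquad
z_{(v,\tau,i,a)}=
\begin{cases}
M^{-1/2}\,\Phi(u_{\tau-1},u_\tau) & \text{if }a=\ad_{\tau i}(u_0),\\
0 & \text{otherwise}.
\end{cases}
\]
Let $C_v$ be the convex cone spanned by these generators. For the source, let $C_{\rm src}$ be the convex hull of $\{\Phi(u_0^*,u):u\in U\}$. The losses of the tree nodes and of the source are
\begin{equation}
\label{eq:loss}
F_v(w)\eqdef\tfrac14\dist^2(w_{S_v},C_v).
\end{equation}
Only the leaves depend on the tables, and each leaf depends on one table.

\subsection{Key lemmas}

For a tree node $v$ and an admissible tuple $u$, define the linear functional
\[
\psi_{v,u}(w)\eqdef\varphi_{u_0,u_{b_v}}(z_v)-\gamma\sum_{\tau=1}^{b_v}\sum_{i=1}^M\varphi_{u_{\tau-1},u_\tau}\big(z_{(v,\tau,i,\ad_{\tau i}(u_0))}\big).
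\]
At a leaf the double sum is omitted. The first lemma says that a node composes $b$ steps while amplifying errors by a factor of only $1+1/\ell$.

\begin{lemma}[Valid inequalities]
\label{lem:valid}
For every tree node $v$ and every admissible $u$, we have $\psi_{v,u}\le0$ on $C_v$.
\end{lemma}

\begin{lemma}[Decoding]
\label{lem:decode}
For the losses \eqref{eq:loss}, the pointer $u_T^*$ can be computed from any $(1/\kappa)$-solution, without access to the tables.
\end{lemma}

\section{The Algorithm}
\label{sec:algorithm}

The protocol maintains a Gaussian distribution, which it cools gradually. Annealing in $\tilde O(\sqrt d)$ phases goes back to Kalai and Vempala \cite{kalai}, and its link with path following to Abernethy and Hazan \cite{abernethy}. We replace the annealed distribution by its Gaussian variational approximation, which solves a convex problem \cite{challis}. We update it by a natural gradient step, in the spirit of \cite{khan}. Sparsity enters because each loss sees only $s$ Gaussian coordinates.

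Let $f_t(w)=tP(w)+\frac\lambda2\|w\|^2$ and $\xi\sim\mathcal N(0,I_d)$. A \emph{state} is a triple $(t,x,L)$ with $t>0$, $x\in\R^d$ and $L\in\R^{d\times d}$ invertible. Define
\begin{equation}
\label{eq:state}
g=L^T\,\E\nabla f_t(x+L\xi),\qquad G=L^T\,\E\nabla^2f_t(x+L\xi)\,L,\qquad r=\big(\sigma\|g\|^2+\|G-I\|_F^2\big)^{1/2}.
\end{equation}
Hessians exist almost everywhere because the gradients are Lipschitz. We call $r$ the \emph{residual}, and we keep it below $\delta=10^{-3}$.

\begin{algorithm}[h]
\caption{Federated Gaussian annealing}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Set:} $x=0$, $L=\sqrt\kappa\,I$, $t=\delta/(6\kappa\sqrt{\sigma d})$, $\zeta=\delta/(3500\,\sigma^{3/2}\sqrt d)$
\While{$t<4d/\epsilon$}
\For{$k=1$ to $K$ \textbf{in parallel}}
\State Node $k$ receives the mean and covariance of $(x+L\xi)_{S_k}$
\State Node $k$ returns $\E\nabla F_k(x+L\xi)$ and $\E\nabla^2F_k(x+L\xi)$ \Comment{$O(s^2)$ numbers}
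\EndFor
\State Form $g$ and $G$ as in \eqref{eq:state}
\State $x\gets x-\frac18Lg$, \quad $L\gets L\big(I-\frac1{8\sigma}(G-I)\big)$, \quad $t\gets(1+\zeta)t$
\EndWhile
\State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

Fix a state. For $\theta=(h,H)$, where $h\in\R^d$ and $H$ is symmetric with $\|H\|<1$, define
\[
\Psi(\theta)=\E f_t\big(x+Lh+L(I+H)\xi\big)-\log\det(I+H),\qquad |\theta|^2=\frac{\|h\|^2}\sigma+\|H\|_F^2 .
\]
Let $J_\theta(\xi)=L^T\nabla^2f_t(x+Lh+L(I+H)\xi)L$. The next lemma plays the role of self-concordance.

\begin{lemma}[Local conditioning]
\label{lem:local}
If $r\le\delta$ and $|\theta|\le1/(100\sigma)$, then $\frac12I\preceq\E J_\theta\preceq2I$, and for all $\theta'$,
\begin{equation}
\label{eq:local}
\tfrac1{26}|\theta'|^2\le\nabla^2\Psi(\theta)[\theta',\theta']\le8\sigma|\theta'|^2 .
\end{equation}
\end{lemma}

\section{Conclusions and Future Challenges}
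\label{sec:conclusion}

We have shown that sparse federated optimization takes $\min\{\kappa,K,d\}^{1/2\pm o(1)}$ rounds, in the regime of Corollary~\ref{cor}. This is a worst-case statement and does not conflict with the experiments in \cite{thesis}. It shows that an explanation of those experiments must use more than few features per node and few nodes per feature.

Three questions remain open. First, for constant $s$ we obtain only a small exponent, and we do not know whether $1/2$ is correct there. Second, the instances in Theorem~\ref{thm:logistic}(a) have quasi-polynomially many examples, and it would be good to reach the same exponent with polynomially many. Third, we have not shown that the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:upper} is necessary.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pointer}}

Fix the random string, so that the protocol is deterministic. Let $Z_t$ consist of the board after $t$ rounds and the pointers $u_0^*,\dots,u_t^*$. Each event $\{Z_t=z\}$ is an intersection of conditions on single tables. Hence the tables are independent given $Z_t$. Let $\varepsilon_t$ be the expected total variation distance between the law of $u_{t+1}^*$ given $Z_t$ and the uniform law. Clearly $\varepsilon_0=0$.

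Let $1\le t\le T-1$, and let $Y$ consist of $Z_{t-1}$ and the message of player $t+1$ in round $t$. The product structure gives two facts. The law of $\pi_{t+1}$ given $Z_t$ equals its law given $Y$. The law of $u_t^*=\pi_t(u_{t-1}^*)$ given $Y$ equals its law given $Z_{t-1}$. Let $\Delta_Y(u)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(u)$ given $Y$. Then
\[
\varepsilon_t=\E\,\Delta_Y(u_t^*)\le\varepsilon_{t-1}+\frac1{|U|}\sum_{u\in U}\E\,\Delta_Y(u).
\]
The entries of $\pi_{t+1}$ are independent of each other and of $u_0^*,\dots,u_{t-1}^*$. So the mutual informations satisfy
\[
\sum_uI(\pi_{t+1}(u);Y)\le I(\pi_{t+1};Y)\le\Lambda .
\]
Pinsker's and Jensen's inequalities give $\varepsilon_t\le\varepsilon_{t-1}+\sqrt{\Lambda/|U|}$. The guess is a function of $Z_{T-1}$. It is therefore correct with probability at most $1/|U|+T\sqrt{\Lambda/|U|}\le0.11$. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}

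It suffices to check the generator of an admissible tuple $\tilde u$. At a leaf, $\tilde u_0=u_0$ implies $\tilde u_1=u_1$. So the middle case of \eqref{eq:cases} does not occur, and the claim follows.

At an internal node, the value of $\psi_{v,u}$ on this generator is
\[
\varphi_{u_0,u_{b_v}}\big(\Phi(\tilde u_0,\tilde u_{b_v})\big)-\frac{1+1/\ell}M\sum_{(\tau,i):\ \ad_{\tau i}(\tilde u_0)=\ad_{\tau i}(u_0)}\varphi_{u_{\tau-1},u_\tau}\big(\Phi(\tilde u_{\tau-1},\tilde u_\tau)\big).
\]
We apply \eqref{eq:cases} in three cases.
\begin{enumerate}
\item If $\tilde u=u$, then every term is zero.
\item If $\tilde u_0\ne u_0$, then the first term is at most $-\eta$. The sum has at most $c$ terms, each at least $-4\eta$. The value is at most $-\eta+\frac2M\cdot4c\eta=0$.
\item If $\tilde u_0=u_0$ and $\tilde u\ne u$, then all pairs $(\tau,i)$ appear in the sum. The first $\tau$ with $\tilde u_\tau\ne u_\tau$ contributes at least $M(1-\eta)$. Every other $\tau$ contributes at least $-4M\eta$. The value is at most
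\[
1-\Big(1+\frac1\ell\Big)(1-4b\eta)=1-\Big(1+\frac1\ell\Big)\Big(1-\frac1{2\ell}\Big)\le0 .
\]
\end{enumerate}
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:decode}}

\paragraph{STEP 1: a point of small loss.} The \emph{true tuple} of a tree node $v$ lists the pointers $u_t^*$ at the endpoints of the $b_v$ parts of its interval. It is admissible. We declare the root \emph{active}. A child $(v,\tau,i,a)$ is active if $v$ is active and $a=\ad_{\tau i}(u_0)$, where $u$ is the true tuple of $v$. There are $b_0b^{h-1}M^h$ active nodes at depth $h\ge1$.

Define $w^\circ$ as follows. If $v$ is active with true tuple $u$, set $z_v=M^{-|v|/2}\Phi(u_0,u_{b_v})$. Set all other features to zero. On $S_v$, the point $w^\circ$ is a positive multiple of a generator if $v$ is active, and is zero otherwise. Its root block lies in $C_{\rm src}$. Hence all losses vanish at $w^\circ$. Moreover,
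\[
\|w^\circ\|^2=3\Big(1+\sum_{h=1}^\ell b_0b^{h-1}\Big)\le9T .
\]
Let $w$ be a $(1/\kappa)$-solution and write $d_v=\dist(w_{S_v},C_v)$. Then
\begin{equation}
\label{eq:dist}
d_{\rm src}^2+\sum_vd_v^2\le4P(w)\le4\Big(\frac{9T}{2\kappa}+\frac1\kappa\Big)\le\frac{22T}\kappa .
\end{equation}

\paragraph{STEP 2: telescoping.} For an active $v$, let $\psi_v$ denote $\psi_{v,u}$ for the true tuple $u$. Let $\varphi=\varphi_{u_0^*,u_T^*}$. An active node other than the root is tested by the same functional in its own $\psi_v$ and in that of its parent. Therefore, for every $w$,
\begin{equation}
\label{eq:telescope}
\varphi(z_{\rm root})=\sum_{v\text{ active}}\gamma^{|v|}\psi_v(w).
\end{equation}
In the next sum each active block is counted twice, so
\begin{equation}
\label{eq:norm}
\|\varphi\|^2+\sum_{v\text{ active}}\gamma^{2|v|}\|\psi_v\|^2\le6\sum_{v\text{ active}}\gamma^{2|v|}
=6\Big(1+\sum_{h=1}^\ell b_0b^{h-1}(1+1/\ell)^{2h}\Big)\le96T .
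\end{equation}
The last step uses $(1+1/\ell)^{2h}\le7.5$ and $\sum_hb_0b^{h-1}\le2T$.

\paragraph{STEP 3: decoding.} Let $\bar z$ be the projection of $z_{\rm root}$ onto $C_{\rm src}$. Write $\bar z=\sum_u\mu_u\Phi(u_0^*,u)$ for some probability vector $\mu$. This requires no knowledge of the tables. Lemma~\ref{lem:valid} gives $\psi_v(w)\le\|\psi_v\|d_v$. Using \eqref{eq:cases}, then \eqref{eq:telescope}, and then Cauchy--Schwarz with \eqref{eq:dist} and \eqref{eq:norm}, we get
\[
(1-\eta)(1-\mu_{u_T^*})\le\varphi(\bar z)\le\|\varphi\|d_{\rm src}+\sum_{v\text{ active}}\gamma^{|v|}\|\psi_v\|d_v\le\sqrt{96T\cdot\frac{22T}\kappa}\le0.46,
\]
because $T\le\sqrt\kappa/100$. As $\eta\le1/16$, it follows that $\mu_{u_T^*}>1/2$. So $u_T^*$ is the index of the largest entry of $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first check the size of the instance. We have $Mq\le2M^2b\le b^{1+\alpha}$ and $b^\ell\le bT$. So the number of nodes is at most
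\[
2T(Mq)^\ell\le2T(bT)^{1+\alpha}\le2b^2T^{2+\alpha}\le2b^2N^{1-\alpha}.
\]
The number of features is at most $1+2p^2$ times as large. Now $c$, $M$ and $\ell$ are $O(\log N)$, and $b=O((\log N)^{2/\alpha})$. Hence both counts are at most $N$ when $N$ is large. We pad the instance with unused features and with nodes of zero loss. Also,
\[
s\le(1+bMq)(1+2p^2)=O\big((\log N)^{8/\alpha+6}\big),
\]
which is at most $(\log N)^{12/\alpha}$ for large $N$.

Each loss \eqref{eq:loss} is convex with a $\frac12$-Lipschitz gradient, and each feature occurs on at most two nodes. So $\nabla F$ is $1$-Lipschitz. At $w=0$ only the source has a nonzero loss, and this loss is at most $3/4$. Thus Assumption~\ref{ass} holds.

Suppose that a protocol succeeds with probability at least $1/2$ in at most $T-1$ rounds. Let player $t$ simulate all leaves with interval $(t-1,t]$ and write their replies on the board. Anyone can simulate the server and the other nodes from the board. At most $\Lambda=TN^{A+1}$ bits are written, and $|U|\ge100N^{A+3}\ge100T^2\Lambda$. By Lemma~\ref{lem:decode}, the board determines $u_T^*$ with probability at least $1/2$. This contradicts Lemma~\ref{lem:pointer}. Hence at least $T\ge T_0/2$ rounds are needed. \qed

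\subsection{Proof of Theorem~\ref{thm:logistic}}

\paragraph{STEP 1: from inequalities to examples.} Consider a system of $n_0$ homogeneous linear inequalities $\psi(w)\le0$ with a distinguished feature $m$. Each inequality is stored on a node, and the inequalities of a node depend on at most one table. Call the system \emph{$Q$-decodable} if
\begin{enumerate}
\item[(i)] $\|\psi\|\le Q$ for all $\psi$, and the system has a solution $w^\circ$ with $m=1$ and $\|w^\circ\|\le Q$;
\item[(ii)] $u_T^*$ can be computed, without the tables, from any $w$ with $m=1$ and $\psi(w)\le1/Q$ for all $\psi$.
\end{enumerate}
Given such a system, set $n=20n_0$, $\beta=nQ^2$ and $\lambda=1/(800\beta^2Q^2)$. Each inequality becomes an example with $\ip{x_i}w=\psi(w)/Q$. A node that holds $m$ also receives $19n_0$ examples with $\ip{x_i}w=-m/\beta$. Then
\[
P(4\beta w^\circ)\le\tfrac1{20}\log2+\tfrac{19}{20}\log(1+e^{-4})+0.01<0.07 .
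\]
So a $0.1$-solution $w$ has $P(w)<0.17<\frac{19}{20}\log(1+e^{-1})$, which forces $m\ge\beta$. Also $\psi(w)/Q\le nP(w)\le n$ for every $\psi$. Hence $w/m$ satisfies the hypothesis of (ii).

As in the proof of Theorem~\ref{thm:lower}, it follows that $T$ rounds are necessary, provided that the system has at most $N$ nodes and features and that $|U|\ge100T^3N^{A+1}$. In both systems below, $Q=N^{O(1)}$ and $n\ge|U|\ge N$. So $\lambda=n^{-O(1)}$.

\paragraph{STEP 2: part (a).} Use the tree of Section~\ref{sec:instance} with $T_0=N^{1/2-\alpha}$. Node $v$ stores $\psi_{v,u}\le0$ for all admissible $u$. Writing $z_{\rm root}=(m,x,y)$, the source stores
\[
m\le\ip{e(u_0^*)}x,\qquad \ip{e(u_0^*u)}y+\ip{e(u_0^*u')}y\le(1+\eta)m\quad\text{for all }u\ne u'.
\]
Take $Q=N^2$. Condition (i) holds for the point $w^\circ$ constructed above, by Lemma~\ref{lem:valid}.

For (ii), identity \eqref{eq:telescope} and $\gamma\le1$ give $\varphi(z_{\rm root})\le N/Q$. The first source inequality then gives $\ip{e(u_0^*u_T^*)}y\ge1-(N+2)/Q$. The second gives $\ip{e(u_0^*u)}y\le\eta+(N+3)/Q$ for every $u\ne u_T^*$. So $u_T^*$ is the unique maximizer of $\ip{e(u_0^*u)}y$. Finally, $n_0\le N|U|^{b+1}$, which gives the bound on $\log n$.

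\paragraph{STEP 3: the system for part (b).} We choose new parameters. Let $c=2A+6$. Take a prime $q$ with $q^{2c+2}\le N\le(2q)^{2c+2}$, and let $T=\lfloor\sqrt q\rfloor$. Let $V$ be the set of polynomials of degree less than $c$ over $\F_q$, and let $U=V^c$. Since $c^2>(2c+2)(A+2)$, we have $|U|\ge100T^3N^{A+1}$ for large $N$. For $u=(u^1,\dots,u^c)\in U$ and $i\in\F_q$, write $u(i)=(u^1(i),\dots,u^c(i))$.

Fix an injection $\iota:V\to\{1,\dots,\lceil q^{1/4}\rceil\}^{4c}$, and put $\chi(v)=(1,\iota(v),\|\iota(v)\|^2)$. For each $v'\in V$, expanding the square gives a linear functional $R_{v'}$ with $R_{v'}(\chi(v))=\|\iota(v)-\iota(v')\|^2$. This value is $0$ if $v=v'$, and lies in $[1,16c\sqrt q]$ otherwise.

Let $t\in[T]$, $j\in[c]$, $v\in V$, $i\in\F_q$ and $a,a'\in\F_q^c$. The features are
\begin{itemize}
\item the distinguished scalar $m$;
\item scalars $x(t,j,v)\ge0$;
\item scalars $y(t,j,v,i,a)\ge0$, present only when $a_j=v(i)$ and read as zero otherwise;
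\item blocks $z(t,i,a,a')=(z_0,z_1,\dots,z_c)\in\R\times(\R^{4c+2})^c$.
\end{itemize}
Write $\mu(t,i,a)=\sum_{a'}z_0(t,i,a,a')$. We impose the equations
\begin{align*}
\sum_ay(t,j,v,i,a)&=x(t,j,v), & \sum_vy(t,j,v,i,a)\chi(v)&=\sum_{a'}z_j(t,i,a,a'),\\
\mu(1,i,a)&=m\cdot\mathbf 1[a=u_0^*(i)], & \mu(t+1,i,a')&=\sum_az_0(t,i,a,a')\quad(t<T).
\end{align*}
Adding partial sums as new features splits them into equations on at most three features each. Every such equation, written as two inequalities, gets its own node. So does every sign constraint on $x$ and $y$.

Each block $z(t,i,a,a')$ also gets a node. This node requires that $z_0\ge0$, that the first entry of every $z_j$ equals $z_0$, and that
\begin{equation}
\label{eq:lookup}
z_0\cdot\mathbf 1\big[\pi_t(u)(i)\ne a'\big]\le\sum_{j=1}^cR_{u^j}(z_j)\qquad\text{for all }u\in U .
\end{equation}
There are $O(Tq^{2c+1})$ nodes and features, which is at most $N$ for large $N$. Moreover, $s=4c^2+2c+1$ and $n_0=N^{O(A)}$.

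To obtain a solution with $m=1$, write $u=u_{t-1}^*$ for each $t$. Set $x(t,j,u^j)=y(t,j,u^j,i,u(i))=1$ and $z(t,i,u(i),u_t^*(i))=(1,\chi(u^1),\dots,\chi(u^c))$. Set the remaining $x$, $y$ and $z$ to zero, and fill in the partial sums. So (i) holds with $Q=q^{O(1)}$.

\paragraph{STEP 4: decoding in part (b).} Let $m=1$, and suppose first that all constraints hold exactly. Then each $\mu(t,i,\cdot)$ is a probability vector, and $\mu(t,i,a)=\sum_vy(t,j,v,i,a)$ for every $j$. It follows that each $x(t,j,\cdot)$ is a probability vector too. Define the wrong mass by $W_0=0$ and
\[
W_t=1-\avg_i\sum_az_0(t,i,a,u_t^*(i)).
\]
Fix $t$ and let $u=u_{t-1}^*$. Put $\rho_j=\sum_{v\ne u^j}x(t,j,v)$ and $\rho_{ji}=\sum_{v\ne u^j}y(t,j,v,i,u(i))$. A polynomial $v\ne u^j$ agrees with $u^j$ at fewer than $c$ points, so $\avg_i\rho_{ji}\le c\rho_j/q$. Therefore
\[
1-W_{t-1}=\avg_i\mu(t,i,u(i))\le1-\rho_j+c\rho_j/q,
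\]
which gives $\rho_j\le2W_{t-1}$. Next, sum \eqref{eq:lookup} for this $u$ over the blocks $z(t,i,u(i),a')$, $a'\in\F_q^c$. We get
\[
\sum_{a'\ne u_t^*(i)}z_0(t,i,u(i),a')\le\sum_{j,v}y(t,j,v,i,u(i))R_{u^j}(\chi(v))\le16c\sqrt q\sum_j\rho_{ji}.
\]
The average over $i$ of the left side is at least $W_t-W_{t-1}$. Hence $W_t\le(1+32c^3/\sqrt q)W_{t-1}$.

This derivation only adds up $q^{O(1)}$ of the linear constraints, with coefficients of size $q^{O(1)}$. So if every constraint is violated by at most $1/Q$, then
\[
W_t\le(1+32c^3/\sqrt q)W_{t-1}+q^{O(1)}/Q .
\]
Since $T\le\sqrt q$ and $c$ is a constant, $W_T\le q^{O(1)}/Q$.

Give each $u'\in U$ the score $\avg_i\sum_az_0(T,i,a,u'(i))$. The score of $u_T^*$ is $1-W_T$. Any other pointer agrees with $u_T^*$ at fewer than $c$ points, so its score is at most $W_T+c/q+q^{O(1)}/Q$. If $Q$ is a sufficiently large power of $q$, then $u_T^*$ has the highest score, and (ii) holds. Finally, $T\ge\frac12N^{1/(4c+4)}=\frac12N^{1/(8A+28)}$ for large $N$. \qed

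\subsection{Proof of Lemma~\ref{lem:local}}

Let $g_\theta$, $G_\theta$ and $r_\theta$ be the quantities \eqref{eq:state} for the state $(t,x+Lh,L(I+H))$. In particular, $G_\theta=(I+H)(\E J_\theta)(I+H)$. Gaussian integration by parts gives
\[
\nabla\Psi(\theta)=\Big((I+H)^{-1}g_\theta,\ \sym\big((I+H)^{-1}(G_\theta-I)\big)\Big),
\]
where $\sym$ denotes the symmetric part. Let $|\cdot|_*$ be the norm dual to $|\cdot|$. Working in an eigenbasis of $H$, we obtain
\begin{equation}
\label{eq:residual}
r_\theta\le(1+\|H\|)\,|\nabla\Psi(\theta)|_*,\qquad r=|\nabla\Psi(0)|_* .
\end{equation}

\paragraph{STEP 1.} Suppose that $\frac12I\preceq\E J_\theta\preceq2I$ at a point $\theta$ of the ball. We show that \eqref{eq:local} holds there. Write $J_\theta=(t+1)\lambda L^TL+\sum_kJ_k$, where $J_k$ comes from $tF_k$. Since all losses are convex, each $\nabla F_k$ is $1$-Lipschitz. Hence $0\preceq J_k\preceq tL^TL\preceq2\kappa I$. Moreover, $J_k$ depends on $\xi$ only through $\Pi_k\xi$, for an orthogonal projection $\Pi_k$ of rank at most $s$. By the moment generating function of the $\chi^2$ law,
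\[
\E\big[\|\Pi_k\xi\|^2\,\mathbf 1[\|\Pi_k\xi\|^2>\sigma]\big]\le e^{-\sigma/4}\,s\,2^{s/2+1}\le2e^{s-\sigma/4}=\frac1{2\kappa K}.
\]
Let $\theta'=(h',H')$ and $B_k=H'J_kH'$. The vector $(I-\Pi_k)\xi$ is independent of $\Pi_k\xi$ and $B_k$. Therefore
\[
\E\,\xi^TB_k\xi\le\E\big[\|\Pi_k\xi\|^2\tr(\Pi_kB_k)\big]+\E\tr((I-\Pi_k)B_k)\le\sigma\,\E\tr B_k+\|H'\|_F^2/K .
\]
Summing over $k$ and adding the constant part of $J_\theta$ gives
\begin{equation}
\label{eq:sparse}
\E\,\xi^TH'J_\theta H'\xi\le\sigma\tr\big(H'(\E J_\theta)H'\big)+\|H'\|_F^2\le3\sigma\|H'\|_F^2 .
\end{equation}
Now $\nabla^2\Psi(\theta)[\theta',\theta']=X_1+X_2$, where
\[
X_1=\E\,(h'+H'\xi)^TJ_\theta(h'+H'\xi),\qquad X_2=\tr\big(((I+H)^{-1}H')^2\big)\in\big[\tfrac12\|H'\|_F^2,\,2\|H'\|_F^2\big].
\]
By \eqref{eq:sparse}, $X_1\le4\|h'\|^2+6\sigma\|H'\|_F^2$, which gives the upper bound in \eqref{eq:local}. Similarly,
\[
\tfrac12\|h'\|^2\le\E\,h'^TJ_\theta h'\le2X_1+6\sigma\|H'\|_F^2 .
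\]
Hence $|\theta'|^2\le4X_1+13\|H'\|_F^2\le26(X_1+X_2)$.

\paragraph{STEP 2.} The matrix $\E J_\theta$ is continuous in $\theta$ and equals $G$ at $\theta=0$. Move from $0$ along a ray in the ball. As long as $\frac12I\preceq\E J_\theta\preceq2I$, Step 1 gives $|\nabla\Psi(\theta)|_*\le\delta+0.08$. Then \eqref{eq:residual} gives $\|G_\theta-I\|\le0.1$, and so $0.8I\preceq\E J_\theta\preceq1.2I$. By continuity, the bounds hold along the whole ray. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{STEP 1: removing unshared features.} Set unused features to zero. Let $w_{\rm pr}$ denote the features held only by node $k$, and replace $F_k$ by $\min_{w_{\rm pr}}\{F_k+\frac\lambda2\|w_{\rm pr}\|^2\}$. This preserves convexity, nonnegativity, the bound at $0$ and the smoothness of the sum. One final round collects the rounded private features. If $D=0$ we are done. Otherwise we may assume that $d=D$.

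\paragraph{STEP 2: the bound in $\kappa$.} Let $\vartheta=\sqrt{\lambda/2}$. By \cite[Proposition 4]{schmidt}, accelerated gradient descent started at $0$, with gradient errors $e_i$, satisfies
\[
P(w_k)-P(w^*)\le(1-\vartheta)^k\Big(\sqrt2+\sqrt{2/\lambda}\sum_{i\le k}\|e_i\|(1-\vartheta)^{-i/2}\Big)^2 .
\]
So $O(\sqrt\kappa\log(1/\epsilon))$ rounds suffice when $\|e_i\|\le\epsilon/(10\kappa)$. This takes $O(\log(Kd\kappa/\epsilon))$ bits per entry. It remains to analyze Algorithm~\ref{alg}.

\paragraph{STEP 3: a small residual implies accuracy.} Let $r\le\delta$, and put $\tilde f(y)=f_t(x+Ly)$. The function $h\mapsto\Psi(h,0)$ is convex. By Lemma~\ref{lem:local}, it is $\frac12$-strongly convex on the ball $\|h\|\le1/(100\sqrt\sigma)$. Its gradient at $0$ has norm at most $\delta/\sqrt\sigma$. So it has a global minimizer $\bar h$ inside this ball, and $\E\nabla\tilde f(\bar h+\xi)=0$. For every $y$, convexity and integration by parts give
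\[
\Psi(\bar h,0)-\tilde f(y)\le\E\ip{\nabla\tilde f(\bar h+\xi)}{\bar h+\xi-y}=\tr\E J_{(\bar h,0)}\le2d .
\]
Also $f_t(x)\le\Psi(0)\le\Psi(\bar h,0)+\|g\|\|\bar h\|\le\Psi(\bar h,0)+1$. Choose $y$ with $x+Ly=w^*$, and use $\frac\lambda2\|w^*\|^2\le P(0)\le1$. We get
\begin{equation}
\label{eq:gap}
t\big(P(x)-P(w^*)\big)+\tfrac\lambda2\|x\|^2\le4d .
\end{equation}

\paragraph{STEP 4: the residual stays small.} Initially $\|\E\nabla P(\sqrt\kappa\,\xi)\|\le4\sqrt{\kappa d}$ and $\|G-I\|_F\le2t\kappa\sqrt d$. So $r\le6t\kappa\sqrt{\sigma d}=\delta$.

Suppose that $r\le\delta$. The update of $(x,L)$ corresponds to $\theta_1=(-g/8,\,-(G-I)/(8\sigma))$. This is a gradient step on $\Psi$ with stepsize $1/(8\sigma)$ in the Euclidean norm $|\cdot|$, and $|\theta_1|\le\delta/(8\sigma)$. By \eqref{eq:local},
\[
|\nabla\Psi(\theta_1)|_*\le\Big(1-\frac1{208\sigma}\Big)\delta .
\]
To allow for rounding, let the server use any $\theta$ with $|\theta-\theta_1|\le\delta/(5000\sigma^2)$. By \eqref{eq:local} and \eqref{eq:residual},
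\[
r_\theta\le\Big(1+\frac\delta{7\sigma}\Big)\Big(1-\frac1{208\sigma}+\frac1{625\sigma}\Big)\delta\le\Big(1-\frac1{500\sigma}\Big)\delta .
\]
In the new state, multiplying $t$ by $1+\zeta$ changes $g$ by $\zeta(g-\lambda L^Tx)$ and $G$ by $\zeta(G-\lambda L^TL)$. We have $\lambda L^TL\preceq G\preceq2I$. Together with \eqref{eq:gap}, this gives $\|\lambda L^Tx\|\le4\sqrt d$. So the residual grows by at most $7\zeta\sqrt{\sigma d}=\delta/(500\sigma)$, and $r\le\delta$ is preserved.

The loop ends after $O(\sigma^{3/2}\sqrt d\log(Kd\kappa/\epsilon))$ rounds. By \eqref{eq:gap}, its output is an $\epsilon$-solution.

\paragraph{STEP 5: message length.} Throughout the run, $t\le8d/\epsilon$ and $\|x\|^2\le8d\kappa$. Since $\lambda L^TL\preceq G\preceq(2t+1)L^TL$, the eigenvalues of $LL^T$ lie in $[1/(4t+2),\,2\kappa]$. The same holds for its principal submatrices.

Round the means and covariances to $O(\log(Kd\kappa/\epsilon))$ bits. This changes each node's Gaussian by an arbitrarily small inverse polynomial in $Kd\kappa/\epsilon$, both in total variation and in Wasserstein distance. The Hessian of $F_k$ is bounded and its gradient is Lipschitz, so the two expectations also change by an inverse polynomial. The replies are polynomially bounded, and we round them to the same precision. This achieves the accuracy for $\theta$ required in Step 4. \qed

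\end{document}
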